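\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Key Memory Versus Cache Access in Multiaccess Coded Caching with Private Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Wan, Cheng and Caire made multiaccess coded caching demand-private by appending to each cache-node a set of keys whose size does not grow with the number $N$ of files. However, their users must read a constant fraction of the library from the cache-nodes. We study what can be achieved when a user reads only $T$ files' worth of data on average, in a fixed network with $K$ users and access degree $L<K$. For $T$ above a constant, we show that keys of size $\Theta(N/T)$, up to an additive constant, are necessary and sufficient to keep the multicast gain of a scheme whose uncoded placement is left in place. Under the library-conditioned privacy that their scheme satisfies, and with reads made in long blocks, we prove the same law against all placements, including nonlinear ones. This holds at load $1/K$ for every $L$, and at every rational load in $[1/K,K)$ for $L=K-1$. Finally, if privacy is not conditioned on the library and the placement may be secretly rearranged, then for linear schemes both costs can be made independent of $N$.
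\end{abstract}

\section{Introduction}
In coded caching \cite{MAN}, one broadcast serves several users, each of whom cancels the interference with cached data. Knowing which data to cancel tells a user what the others requested. Wan and Caire \cite{WG} formulated the problem of preventing this leak. Solutions based on virtual users appear in \cite{WG,GRKDK}, and one based on privacy keys in \cite{YT}. Exact memory-load tradeoffs for small and large caches were recently found in \cite{LLKL,XCCX}.

\paragraph*{Multiaccess caching system}
In the model of \cite{HKD}, the caches are $K$ separate cache-nodes, and each user is connected to $L$ cyclically consecutive ones. Non-private schemes include those of \cite{RK,CLWZG}. Liang, Wan, Cheng and Caire \cite{LWCC} turn such schemes into private ones of the same load by appending secret-shared keys to the placement. The keys occupy at most two files per cache-node when $L<K/2+1$. For general $L$, at most $\lceil (K-1)/(K-L)\rceil$ files suffice \cite{NR,LWCC}. For a large library, privacy therefore seems almost free.

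This accounting treats retrieval from the cache-nodes as costless. Without privacy, a user retrieves parts of at most $K$ files. In \cite{LWCC}, the interference is a uniformly random combination of all $N$ files, so a user retrieves $\Theta(N)$ files' worth of data in order to decode one. We ask whether this can be avoided. Retrieval costs have been studied for non-private multiaccess caching \cite{HCWLQC} and for index coding \cite{NKLD}. We know of no earlier bound on them under demand privacy.

\paragraph*{Contribution and paper organization}
Let $T$ be the expected amount of data, in files, that a user reads. Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the following results, which are proved in Sections~\ref{sec:ach}--\ref{sec:ext}.
\begin{itemize}
\item The transformation of \cite{LWCC} is one end of a family with key memory $O(1+N/T)$, for $T$ above a constant (Theorem~\ref{th:ach}).
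\item No method that appends keys to an uncoded placement and keeps a multicast gain has a better order (Theorem~\ref{th:sys}).
\item If privacy must hold against a user who knows the library, and reads are made in long blocks, then two classical converse bounds gain a term of order $N/T$ in memory, for arbitrary placement (Theorem~\ref{th:gen}). This is tight at the loads listed in Corollary~\ref{cor:gen}.
\item If both the appended-key structure and the stronger privacy are given up, linear schemes can be made private with extra memory and $T$ independent of $N$, though exponential or worse in $K$ (Theorem~\ref{th:weak}).
\end{itemize}

The closest techniques come from private information retrieval with preprocessing, where hint size trades against server probes \cite{BIM,CK,Yeo}. Our sparse keys adapt the hints of \cite{CK}, and Theorem~\ref{th:sys} adapts the compression arguments of \cite{Yao,CK,Yeo}. Those lower bounds concern a database stored without encoding. The main technical contribution here is Theorem~\ref{th:gen}, where the cache-nodes may hold any secret encoding of the library, so that a file has no location. Its proof builds on the entropy chain of \cite{YMA}, the separation of frequently read positions in \cite{KT}, and the idea of Shearer's lemma \cite{CGFS}.

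\paragraph*{Notations}
We write $[a:b]=\{a,\ldots,b\}$ and $[n]=[1:n]$. Indices of users and cache-nodes are taken modulo $K$. A set used as a subscript denotes a tuple, as in $W_{\mathcal S}=(W_n)_{n\in\mathcal S}$. Bit strings are added over $\mathbb F_2$. Entropy and mutual information are measured in files, that is, in units of $B$ bits. We set
\[
\omega=\left\lceil\frac{K-1}{K-L}\right\rceil,\qquad \kappa_s=\min\{K,s+L-1\},\qquad \beta=\sum_{s=1}^K\kappa_s .
\]
Thus $s$ consecutive users reach $\kappa_s$ cache-nodes.

\section{System Model}\label{sec:model}
Let $N,K\ge2$ and $1\le L<K$. The library $W=(W_1,\ldots,W_N)$ consists of independent uniform files of $B$ bits. The server also has private randomness $V$, independent of $W$.

{\bf Placement phase.} Cache-node $C_i$ stores $Z_i=\phi_i(W,V)$, a string of $MB$ bits divided into blocks of $w$ bits. User $U_k$ has access to $Y_k=(Z_k,\ldots,Z_{k+L-1})$.

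{\bf Delivery phase.} For the demand vector $\mathbf d\in[N]^K$, the server broadcasts $X_{\mathbf d}=\psi(\mathbf d,W,V)$, of $RB$ bits. User $U_k$ runs a deterministic algorithm on $(X_{\mathbf d},d_k)$ that reads blocks of $Y_k$ and outputs $W_{d_k}$ without error. Each address may depend on everything read before. Let $\mathcal Q_{k,\mathbf d}$ be the set of addresses read. The scheme has \emph{access load} $T$ if
\[
w\,\E|\mathcal Q_{k,\mathbf d}|\le TB\qquad\text{for all }k,\mathbf d.
\]

A scheme is \emph{private} if, for each $k$, the law of $(X_{\mathbf d},Y_k)$ depends on $\mathbf d$ only through $d_k$. This is the constraint of \cite{LWCC}. It is \emph{strongly private} if the same holds for $(X_{\mathbf d},Y_k,W)$. This is the constraint of \cite{NR}, and it is also what the appendix of \cite{LWCC} establishes. In both cases a curious user may inspect all of $Y_k$, since $T$ limits only honest decoding.

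A triple $(M,R,T)$ is \emph{achievable} if it is a limit of the parameters of schemes with $w\to\infty$, for fixed $K,L,N$. This covers the usual regime in which users read whole subfiles, the sub-packetization is fixed and $B\to\infty$. The block length may grow arbitrarily slowly with $B$.

A non-private \emph{base scheme} with memory $M'$ and load $R$ has the following properties, where $\gamma=LM'/N$.
\begin{itemize}
\item $C_i$ stores $\mathbf G_iW_n$ for all $n$, where $\mathbf G_i$ is a binary matrix with $M'B/N$ rows.
\item The matrix $\mathbf F_k$ obtained by stacking $\mathbf G_k,\ldots,\mathbf G_{k+L-1}$ has full row rank $\gamma B$.
\item Any strings $W'_1,\ldots,W'_K\in\mathbb F_2^B$ can be encoded in $RB$ bits, from which $U_k$ recovers $W'_k$ given $(\mathbf F_kW'_j)_{j\in[K]}$.
\end{itemize}
Every scheme meeting Requirements 1--3 of \cite{LWCC} is a base scheme with uncoded placement. A base scheme has access load at most $K$. We call it \emph{linear} if its delivery encoder is $\mathbb F_2$-linear. We fix a matrix $\mathbf E_k$ whose $(1-\gamma)B$ rows complete $\mathbf F_k$ to an invertible matrix.

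\section{Main Results}\label{sec:main}
\begin{theorem}\label{th:ach}
For every base scheme and every integer $g\ge1$, its load $R$ is achievable with strong privacy and
\[
M=M'+g\omega(1-\gamma),\qquad T=\omega+\frac{KLM'}{g+1}.
\]
In particular, for any $T\ge2\omega$, memory $M'+\omega(1+2KN/T)$ suffices.
\end{theorem}

The choice $g=1$ gives the transformation of \cite{LWCC}. To compare it with others of its kind, call a scheme \emph{$(\gamma,\Delta)$-key-appending} if
\begin{itemize}
\item each cache-node holds fixed library bits at fixed positions, together with at most $\Delta B$ bits that are an arbitrary function of $(W,V)$;
\item the fixed library bits accessible to any one user include at most $\gamma B$ bits of each file.
\end{itemize}
The delivery is unrestricted.

\begin{theorem}\label{th:sys}
Every private $(\gamma,\Delta)$-key-appending scheme, with any block length $w\ge1$, satisfies
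\begin{equation}\label{eq:sys}
(2\Delta+1)\max\{T,1\}\ \ge\ \frac{N}{\kappa_s}\Big(1-\gamma-\frac Rs\Big)^2
\end{equation}
for each $s\in[K]$ such that $R<s(1-\gamma)$.
\end{theorem}

\begin{corollary}\label{cor:sys}
Fix a base scheme with uncoded placement and a multicast gain, that is, with $R<K(1-\gamma)$. For $T\ge2\omega$, the least appended memory $\Delta$ that gives privacy at load $R$ satisfies $\Delta+1=\Theta(1+N/T)$, with constants depending only on $K,\gamma,R$.

Moreover, consider the points $(M',R)=(\frac{Nt}{K},\frac{K-tL}{t+1})$ of \cite{CLWZG} used in \cite{LWCC}, with $1\le t<K/L$. Appending $\Delta\le2$ files of keys gives privacy at the same load only if $\max\{T,1\}\ge(1-\gamma)^2M'/60$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{th:ach}, whose scheme is key-appending here, and \eqref{eq:sys} with $s=K$. For the second, take $s=\lceil 2K/(t+1)\rceil$. Then $R/s\le(1-\gamma)/2$ and $\kappa_s\le 2K/(t+1)+L\le3K/t$.
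\end{proof}

The next theorem places no restriction on the form of the placement.

\begin{theorem}\label{th:gen}
Let $(M,R,T)$ be achievable with strong privacy, where $T\ge1$ and $\mu=M/N\le1$. Then
\begin{equation}\label{eq:genA}
R\ \ge\ K-\beta\mu+\frac{\mu^3}{80K^2T}-\frac{K^2+1}{N}.
\end{equation}
If $R=1/K$, then also
\begin{equation}\label{eq:genB}
M\ \ge\ \frac{(K-1)N}{KL}+\frac{1}{4K^3L}\left\lfloor\frac{N}{64K^4T}\right\rfloor .
\end{equation}
\end{theorem}

We compare these bounds with the following non-private point. It is due to \cite{MAN} for $L=1$ and to \cite{RK} for $L=K-1$. For general $L$ it can be obtained from the encoder of \cite[Theorem 1]{FLLK}. Appendix~\ref{app:base} gives a short proof.

\begin{lemma}\label{lem:base}
For every $L<K$ there is a linear base scheme with $M'=\frac{(K-1)N}{KL}$ and $R=\frac1K$.
\end{lemma}

\begin{corollary}\label{cor:gen}
Let $R$ be rational, and suppose that one of the following holds:
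\begin{itemize}
\item $L<K$, $R=1/K$ and $M'=(K-1)N/(KL)$;
\item $L=K-1$, $1/K\le R<K$ and $M'=(K-R)N/\beta$;
\item $L=1$, $(K-1)/2\le R<K$ and $M'=(K-R)N/\beta$.
\end{itemize}
Then $(M',R)$ is attained by a linear base scheme. There are $c_1,c_2>0$, depending only on $K$ and $R$, such that for all $N$ and all $T\ge2\omega$ the least memory $M^\star$ achievable with strong privacy satisfies
\[
c_1\frac NT-c_2\ \le\ M^\star-M'\ \le\ c_2\Big(\frac NT+1\Big).
\]
\end{corollary}
\begin{proof}
In the first case use Lemma~\ref{lem:base}. In the other two, $\beta$ equals $K^2-1$ and $K(K+1)/2$ respectively. Share memory between $(0,K)$ and the point $(N/K,1/K)$ of Lemma~\ref{lem:base}, or the point $(N/K,(K-1)/2)$ of \cite{MAN}. Theorem~\ref{th:ach} now gives the upper bound.

Since $M^\star\le N$, Theorem~\ref{th:gen} applies. The first case follows from \eqref{eq:genB}. In the others, \eqref{eq:genA} first shows that $\mu\ge(K-R)/(2\beta)$ once $N$ exceeds a constant, and then gives the lower bound. Smaller $N$ are absorbed in $c_2$.
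\end{proof}

In these cases, bounded access makes strong privacy cost a constant fraction of the library, and the best value of $\max\{M-M',T\}$ is $\Theta(\sqrt N)$. The last theorem shows that neither the key-appending structure in Theorem~\ref{th:sys} nor strong privacy in Theorem~\ref{th:gen} can be dropped.

\begin{theorem}\label{th:weak}
For every linear base scheme, its load $R$ is achievable with privacy, memory $M\le M'+2^K+\omega K^K$ and access load $T\le2^K+\omega$.
\end{theorem}

\section{Proof of Theorem~\ref{th:ach}}\label{sec:ach}
Here and in Section~\ref{sec:ext} we run $w^2$ parallel copies of the base scheme. All stored pieces then consist of whole blocks, and items of bounded length have vanishing cost.

By \cite[Lemma 1]{NR}, there are $\omega$ cache-nodes of $U_1$ such that no other user is connected to all of them. Cyclic shifts give such a set $\mathcal L_k$ for each $U_k$, and every cache-node lies in $\omega$ of these sets. To \emph{entrust} a string to $U_k$, the server splits it into $\omega$ additive shares with fresh randomness and stores one share in each node of $\mathcal L_k$, as in \cite{LWCC}. The shares visible to any other user are uniform and independent of the string.

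\subsubsection{Placement Phase}
The cache-nodes store the base placement. The server draws independent uniform labels $\lambda_k(n)\in[0:g]$ for $k\in[K]$ and $n\in[N]$. For each $c\in[g]$ it entrusts to $U_k$ the key
\[
S_{k,c}=\mathbf E_k\sum_{n:\lambda_k(n)=c}W_n .
\]
This adds $g\omega(1-\gamma)$ files to each cache-node.

\subsubsection{Delivery Phase}
If $\lambda_k(d_k)\ne0$, put $c_k=\lambda_k(d_k)$. Otherwise draw $c_k$ uniformly from $[g]$. With $\triangle$ denoting symmetric difference, let
\[
\mathcal A_k=\lambda_k^{-1}(c_k)\,\triangle\,\{d_k\},\qquad W'_k=\sum_{n\in\mathcal A_k}W_n .
\]
The server sends all pairs $(c_k,\mathcal A_k)$ and the base encoding of $W'_1,\ldots,W'_K$.

{\bf Key Point:} Whatever $d_k$ is, $c_k$ is uniform on $[g]$ and, given $c_k$, the set $\mathcal A_k$ contains each index independently with probability $1/(g+1)$.

Indeed, $\Pr[c_k=c,\ d_k\notin\mathcal A_k]=\frac1{g+1}$ and $\Pr[c_k=c,\ d_k\in\mathcal A_k]=\frac1{g(g+1)}$. The labels of the other files are independent of these events.

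User $U_k$ reads $\mathbf F_kW_n$ for $n\in\{d_k\}\cup\bigcup_j\mathcal A_j$, and the shares of $S_{k,c_k}$. The base decoder gives $W'_k$, and $\mathbf E_kW_{d_k}=\mathbf E_kW'_k+S_{k,c_k}$. Together with $\mathbf F_kW_{d_k}$, this determines $W_{d_k}$. The expected amount read is at most
\[
\gamma+\frac{K\gamma N}{g+1}+\omega(1-\gamma)\le\omega+\frac{KLM'}{g+1}.
\]
The last claim of the theorem follows with $g=\lceil2KN/T\rceil$. Strong privacy is proved in Appendix~\ref{app:priv}.

\begin{example}\rm
Let $K=3$ and $L=2$. Split each file into three parts and store $W_{n,i}$ in $C_i$. The broadcast is
\[
\sum_{n\in\mathcal A_1}W_{n,3}+\sum_{n\in\mathcal A_2}W_{n,1}+\sum_{n\in\mathcal A_3}W_{n,2}.
\]
User $U_1$ needs only the terms of the last two sums, two shares, and two parts of its own file. Hence $R=\frac13$, $M=\frac{N+2g}{3}$ and $T=\frac43+\frac{2N}{3(g+1)}$ are achievable. For $g=1$ and $N=3$ we recover the point $(5/3,1/3)$ of \cite{LWCC}. For $g=\lceil\sqrt N\rceil$, both the extra memory and the access load are $O(\sqrt N)$. By Corollary~\ref{cor:gen}, no strongly private scheme makes both $o(\sqrt N)$. \hfill$\square$
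\end{example}

\section{Proof of Theorem~\ref{th:sys}}
Put $G=s(1-\gamma)-R\in(0,s]$ and $m=\lfloor2\kappa_s\Delta/G\rfloor+1$. Since $G\le s\le\kappa_s$,
\begin{equation}\label{eq:m}
2\kappa_s\Delta<mG\le\kappa_s(2\Delta+1).
\end{equation}
It therefore suffices to show that $m\max\{T,1\}\ge GN/s^2$. This is immediate if $ms>N$, so assume $ms\le N$.

Choose distinct indices $n_{r,k}$, for $r\in[m]$ and $k\in[s]$, uniformly at random. In the demand vector $\mathbf d^{(r)}$, user $U_k$ requests $n_{r,k}$ for $k\le s$, and the remaining users request file $1$.

We describe the $ms$ chosen files to a receiver who knows the indices and all other files. First send the appended bits of the $\kappa_s$ cache-nodes reached by $U_1,\ldots,U_s$, and the $m$ broadcasts $X_{\mathbf d^{(r)}}$. The receiver simulates the decoder of $U_k$ on $X_{\mathbf d^{(r)}}$ for each pair $(r,k)$ in lexicographic order. Whenever a block to be read contains library bits that the receiver does not yet know, these bits come next in the description. The description is self-delimiting and determines the chosen files, so its expected length is at least $msB$.

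In step $(r,k)$, at most $\gamma B$ of the supplied bits belong to $W_{n_{r,k}}$. The rest belong to the files of later steps. By privacy, the law of $\mathcal Q_{k,\mathbf d^{(r)}}$ depends on the indices only through $n_{r,k}$. Given $n_{r,k}$, each later index is uniform over the other $N-1$ values. So each later file contributes at most $TB/(N-1)$ bits in expectation. Hence
\[
ms\le\kappa_s\Delta+mR+ms\gamma+\binom{ms}{2}\frac{T}{N-1}.
\]
As $ms\le N$, this gives $mG\le\kappa_s\Delta+m^2s^2T/(2N)$. By \eqref{eq:m}, $mT\ge GN/s^2$, as required.

\section{Proof of Theorem~\ref{th:gen}}
We first show that, when $Y_1$ is nearly uniform, strong privacy keeps the blocks read by $U_1$ nearly independent of the files that others request. We then show that a scheme close to either classical bound has a nearly uniform $Y_1$, and that its reads must carry substantial information about those files.

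\subsection{Preliminaries}
Fix a strongly private scheme. All the $X_{\mathbf d}$ are defined on the same probability space. Put $\eta=LM/w$, which tends to $0$ as $w\to\infty$. The array $Y_1$ has $\eta B$ blocks, so any random set of its addresses has entropy at most $\eta$. Constants in $O(\eta)$ may depend on $K$ and $N$.

We use two standard facts. First, let $\mathcal S$ be a uniform $m$-subset of $[N]\setminus\mathcal S'$, and let $A$ be a random variable that does not depend on the choice of $\mathcal S$. Then
\begin{equation}\label{eq:avg}
\E_{\mathcal S}\,I(A;W_{\mathcal S}|W_{\mathcal S'})\le\min\Big\{\frac{mH(A)}{N-|\mathcal S'|},\ \frac mN\big(H(A)+|\mathcal S'|\big)\Big\}.
\end{equation}
To see this, expand by the chain rule in increasing order of $n\in\mathcal S$. Since the files are independent, the term of $n$ is at most $I(A;W_n|W_{\mathcal S'\cup[n-1]})$, and these quantities sum over all $n$ to at most $H(A)$. This gives the first bound. The second follows from the first because the left side is at most $m$.

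Second, suppose that $W_{\mathcal D_k}$ is a function of $(A,Y_k)$ for each $k$, and write $\mathcal D_{\le k}=\mathcal D_1\cup\cdots\cup\mathcal D_k$. Conditioning on $Y_k$ and extracting $W_{\mathcal D_k}$ for $k=j+1,\ldots,K$ in turn gives, as in \cite{YMA},
\begin{equation}\label{eq:chain}
H(A|Y_{[j]},W_{\mathcal D_{\le j}})\ge\sum_{k>j}H(W_{\mathcal D_k}|Y_{[k]},W_{\mathcal D_{\le k-1}}).
\end{equation}

\subsection{What a User's Reads Reveal}
Let $\mathbf d^{(1)},\ldots,\mathbf d^{(m)}$ be demand vectors with the same first entry $e$. Write $X_r=X_{\mathbf d^{(r)}}$ and
\[
\overline X=(X_1,\ldots,X_m),\qquad\mathcal J=\bigcup_{r\in[m]}\mathcal Q_{1,\mathbf d^{(r)}},\qquad\Omega=(\mathcal J,Y_1[\mathcal J]),
\]
where $Y_1[\mathcal J]$ denotes the blocks at the addresses in $\mathcal J$. The file $W_e$ is a function of $(X_r,\Omega)$ for each $r$, and $H(\Omega|Y_1)\le\eta$.

\begin{lemma}\label{lem:read}
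Fix $e\in[N]$, $m\ge1$ and $0<\epsilon<1$. There is a function $\Theta$ of $(W,Y_1)$, with $H(\Theta)\le mT/\epsilon+\eta$, such that the following holds. For all $m$ demand vectors with first entry $e$, all $\mathcal C\subseteq[N]$, and every fixed and possibly empty subarray $Y_0$ of $Y_1$,
\[
I(\Omega;W_{\mathcal C}|\Theta,Y_0)\le\epsilon\big(|\mathcal C|+LM-H(Y_1)\big)+3\eta .
\]
\end{lemma}
\begin{proof}
The set $\mathcal Q_{1,\mathbf d}$ is a function of $(X_{\mathbf d},Y_1,d_1)$. By strong privacy, $\pi_a=\Pr[a\in\mathcal Q_{1,\mathbf d}\,|\,W,Y_1]$ is therefore the same for all $\mathbf d$ with $d_1=e$. Define
\[
\mathcal H=\{a:m\pi_a>\epsilon\},\qquad\Theta=(\mathcal H,Y_1[\mathcal H]).
\]
Since $w\,\E\sum_a\pi_a\le TB$, we have $w\,\E|\mathcal H|\le mTB/\epsilon$. This gives the bound on $H(\Theta)$.

Let $\Theta'=(\Theta,Y_0)$, let $\mathcal H'$ be the union of $\mathcal H$ and the addresses of $Y_0$, and put $h=w\,\E|\mathcal H'|/B$. Then $H(\Theta')\le h+\eta$. Let $p_a$ be the conditional probability of the realized block $Y_1[a]$ given the preceding blocks, $\Theta'$ and $W_{\mathcal C}$. Set $\ell_a=w+\log_2p_a$ for $a\notin\mathcal H'$, and $\ell_a=0$ otherwise. Each $\ell_a$ is a function of $(W,Y_1)$. By the chain rule,
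\begin{equation}\label{eq:r1}
B\,H(Y_1|\Theta',W_{\mathcal C})=\E\sum_{a\notin\mathcal H'}(w-\ell_a).
\end{equation}
As $H(Y_1|\Theta',W_{\mathcal C})\ge H(Y_1)-h-\eta-|\mathcal C|$, it follows that
\[
\frac1B\E\sum_a\ell_a\le LM-H(Y_1)+|\mathcal C|+\eta.
\]
A block value of conditional probability $x2^{-w}$, with $x<1$, contributes $2^{-w}x\log_2(1/x)\le2^{-w}$ to the conditional mean of the negative part of $\ell_a$. That mean is thus at most $1$. There are $\eta B$ addresses, so the positive parts satisfy
\begin{equation}\label{eq:r2}
\frac1B\E\sum_a\ell_a^+\le LM-H(Y_1)+|\mathcal C|+2\eta .
\end{equation}

Given $(\Omega,\Theta',W_{\mathcal C})$, consider the distribution on arrays that copies the known blocks on $\mathcal H'\cup\mathcal J$, and draws the others in order from the conditional laws defining $p_a$ (arbitrarily where these are undefined). Entropy is at most cross-entropy, so
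\[
B\,H(Y_1|\Omega,\Theta',W_{\mathcal C})\le\E\sum_{a\notin\mathcal H'\cup\mathcal J}(w-\ell_a).
\]
Subtracting this from \eqref{eq:r1} gives
\[
H(\Omega|\Theta',W_{\mathcal C})\ge I(\Omega;Y_1|\Theta',W_{\mathcal C})\ge\frac1B\E\sum_{a\in\mathcal J\setminus\mathcal H'}(w-\ell_a).
\]
Also $H(\Omega|\Theta')\le\eta+w\,\E|\mathcal J\setminus\mathcal H'|/B$. Hence
\[
I(\Omega;W_{\mathcal C}|\Theta')\le\eta+\frac1B\E\sum_{a\in\mathcal J\setminus\mathcal H'}\ell_a^+ .
\]
Given $(W,Y_1)$, an address outside $\mathcal H'$ lies in $\mathcal J$ with probability at most $m\pi_a\le\epsilon$. Now \eqref{eq:r2} completes the proof.
\end{proof}

\subsection{Proof of \eqref{eq:genA}}
The bound is trivial for $N<K$, so let $N\ge K$. Put $\delta=N(R-K+\beta\mu)+K^2$.

{\it Step 1. The cache-nodes are nearly independent.}
For a uniformly random vector $\mathbf d$ of distinct demands, let
\[
i_k=\E_{\mathbf d}\,I(Y_{[k]};W_{d_k}|W_{d_1},\ldots,W_{d_{k-1}}).
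\]
By \eqref{eq:chain} with $j=0$, $\sum_ki_k\ge K-R$. By \eqref{eq:avg}, $Ni_k\le H(Y_{[k]})+K\le\kappa_kM+K$. So the numbers $\kappa_kM+K-Ni_k$ are nonnegative and sum to at most $\delta$. In particular $\delta\ge0$. The cases $k=1,2$ give
\begin{equation}\label{eq:a1}
H(Y_j)\ge\sum_nI(Y_j;W_n)\ge LM-\delta,\qquad H(Y_1,Y_2)\ge(L+1)M-\delta
\end{equation}
for $j=1$. Starting the chain at $U_2$ gives the same for $j=2$.

Let $Y_0=(Z_2,\ldots,Z_L)$, so that $Y_1=(Z_1,Y_0)$ and $Y_2=(Y_0,Z_{L+1})$. Then
\[
I(Y_1;Y_2|Y_0)=H(Z_1|Y_0)+H(Y_2)-H(Y_1,Y_2)\le\delta.
\]

{\it Step 2. The reads of $U_1$ are of little use to $U_2$.}
Let $1\le m\le N/K$ and $0<\epsilon<1$. Choose disjoint sets $\mathcal D_1=\{e\},\mathcal D_2,\ldots,\mathcal D_K$ uniformly at random, with $|\mathcal D_k|=m$ for $k\ge2$. In $\mathbf d^{(r)}$, user $U_1$ requests $e$ and each other $U_k$ requests the $r$-th element of $\mathcal D_k$. In the rest of this subsection, every information quantity is computed for a fixed choice and then averaged over the choice.

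Write $f(A)=I(A;W_{\mathcal D_2})$. By \eqref{eq:avg}, $f(Y_1,Y_2)\le m(L+1)\mu$. By \eqref{eq:a1} and the independence of the files, $f(Y_j)\ge mL\mu-\delta$ for $j=1,2$. Therefore
\begin{align}
I(Y_1;Y_2|Y_0,W_{\mathcal D_2})&=I(Y_1;Y_2|Y_0)+f(Y_1,Y_2)+f(Y_0)-f(Y_1)-f(Y_2)\notag\\
&\le f(Y_0)-m(L-1)\mu+3\delta.\label{eq:a2}
\end{align}
Take $\Theta$ from Lemma~\ref{lem:read}. It depends on the choice only through $e$, so \eqref{eq:avg} gives
\begin{equation}\label{eq:a3}
f(\Theta,Y_0)\le I(\Theta,Y_0;W_{\mathcal D_2}|W_e)\le m(L-1)\mu+\frac{m^2T}{\epsilon N}+1+\eta .
\end{equation}
By the lemma and \eqref{eq:a1}, $I(\Omega;W_{\mathcal D_2}|\Theta,Y_0)\le\epsilon m+\delta+3\eta$. Together with \eqref{eq:a2} and \eqref{eq:a3}, this yields
\begin{align}
I(\Omega;W_{\mathcal D_2}|Y_2)&\le I(\Omega;W_{\mathcal D_2}|Y_0)+I(\Omega;Y_2|Y_0,W_{\mathcal D_2})\notag\\
&\le f(\Theta,Y_0)-f(Y_0)+I(\Omega;W_{\mathcal D_2}|\Theta,Y_0)+I(Y_1;Y_2|Y_0,W_{\mathcal D_2})+\eta\notag\\
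&\le\frac{m^2T}{\epsilon N}+\epsilon m+4\delta+1+5\eta.\label{eq:a4}
\end{align}

{\it Step 3. The entropy chain with $\Omega$ in place of $Y_1$.}
Since $(X_r,\Omega)$ determines $W_e$, and $(\overline X,Y_2)$ determines $W_{\mathcal D_2}$,
\begin{align*}
mR&\ge\sum_rH(X_r|\Omega)\ge mH(W_e|\Omega)+H(\overline X|\Omega,W_e)\\
&\ge mH(W_e|Y_1)+H(W_{\mathcal D_2}|\Omega,Y_2,W_e)+H(\overline X|Y_{[2]},W_{\mathcal D_{\le2}})-O(\eta).
\end{align*}
By \eqref{eq:avg} and \eqref{eq:chain}, the three terms are respectively at least
\[
m(1-L\mu),\qquad m(1-L\mu)-I(\Omega;W_{\mathcal D_2}|Y_2)-1,\qquad\sum_{k\ge3}m(1-\kappa_k\mu)-\frac{K^2m^2}{N}.
\]
Now $\kappa_1=L$, $\kappa_2=L+1$ and $m(R-K+\beta\mu)\le\delta$. Inserting \eqref{eq:a4} and letting $w\to\infty$, we find that every achievable triple satisfies
\begin{equation}\label{eq:a5}
m\mu\le\frac{m^2T}{\epsilon N}+\epsilon m+\frac{K^2m^2}{N}+5\delta+2 .
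\end{equation}
Take $\epsilon=\mu/4$ and $m=\lfloor\mu^2N/(8K^2T)\rfloor$. If $m\ge1$, the first three terms on the right are at most $m\mu/8$, $m\mu/4$ and $m\mu/8$. Thus $\delta\ge(m\mu-4)/10$, which also holds if $m=0$. So $\delta\ge\mu^3N/(80K^2T)-1$, and this is \eqref{eq:genA}.

\subsection{Proof of \eqref{eq:genB}}
Now put $\delta=LM-N(1-R)$.

{\it Step 1. Consequences of the cut-set bound.}
Decodability gives $H(W_n|Y_k)\le R$ for all $n,k$, while $H(W|Y_k)\ge N-LM=NR-\delta$. Hence $\delta\ge0$ and $H(Y_1)\ge N(1-R)=LM-\delta$. Moreover, for disjoint $\mathcal S,\mathcal S'$,
\begin{equation}\label{eq:b1}
H(W_{\mathcal S}|Y_k,W_{\mathcal S'})\ge|\mathcal S|R-\delta .
\end{equation}
For each $k$, choose $e_k$ with $H(W_{e_k}|Y_k)\ge R-\delta/N$. Whenever $d_k=e_k$,
\begin{equation}\label{eq:b2}
H(X_{\mathbf d}|Y_k,W_{e_k})=H(X_{\mathbf d}|Y_k)-H(W_{e_k}|Y_k)\le\delta/N .
\end{equation}

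Let $\mathcal E=\{e_1,\ldots,e_K\}$, $1\le m\le N/(2K)$ and $0<\epsilon<1$. Take $\Theta$ from Lemma~\ref{lem:read} with $e=e_1$. By \eqref{eq:avg}, some $\mathcal D\subseteq[N]\setminus\mathcal E$ of size $(K-1)m$ satisfies
\[
I(\Theta;W_{\mathcal D}|W_{\mathcal E})\le\frac{2Km}{N}H(\Theta).
\]
Split $\mathcal D$ into $m$-sets $\mathcal D_2,\ldots,\mathcal D_K$ and define the $\mathbf d^{(r)}$ as before. Put $\mathcal C=\mathcal D\cup\mathcal E$, so that $|\mathcal C|\le2Km$. Lemma~\ref{lem:read} with $Y_0$ empty gives
\begin{equation}\label{eq:b3}
I(\Omega;W_{\mathcal D}|W_{\mathcal E})\le I(\Theta;W_{\mathcal D}|W_{\mathcal E})+I(\Omega;W_{\mathcal C}|\Theta)\le\frac{2Km^2T}{\epsilon N}+2\epsilon Km+\delta+O(\eta).
\end{equation}

{\it Step 2. The broadcasts are nearly determined by $W_{\mathcal C}$.}
We have $H(\overline X|Y_k,W_{\mathcal C})\le\delta$ for every $k$. For $k=1$ this follows from \eqref{eq:b2}. For $k\ge2$ it follows from \eqref{eq:b1}, because $H(\overline X|Y_k,W_{\mathcal D_k})\le mR-H(W_{\mathcal D_k}|Y_k)$.

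Let $\mathcal S=[N]\setminus\mathcal C$. Let $P_k$ be the tuple of the $|\mathcal S|$ broadcasts in which $U_k$ requests a file of $\mathcal S$ and every other $U_j$ requests $e_j$. By \eqref{eq:b1} and \eqref{eq:b2},
\[
H(P_k|Y_k,W_{\mathcal C})\ge|\mathcal S|R-\delta,\qquad H(P_k|Y_j,W_{\mathcal C})\le\delta\quad(j\ne k).
\]
Consequently $H(\overline X,P_{[k-1]}|Y_k,W_{\mathcal C})\le k\delta$. Conditioning also on $Y_k$, we get
\[
H(P_k|\overline X,P_{[k-1]},W_{\mathcal C})\ge|\mathcal S|R-(k+1)\delta .
\]
On the other hand, $I(Y_K;W_{\mathcal C})\ge|\mathcal C|(1-R)$, so
\[
H(\overline X,P_{[K-1]}|W_{\mathcal C})\le H(Y_K|W_{\mathcal C})+K\delta\le|\mathcal S|(1-R)+(K+1)\delta .
\]
Subtracting the previous inequalities for $k\in[K-1]$ leaves
\begin{equation}\label{eq:b4}
H(\overline X|W_{\mathcal C})\le|\mathcal S|(1-KR)+\frac{K(K+3)}2\,\delta .
\end{equation}

{\it Step 3. The reads must reveal part of $W_{\mathcal D}$.}
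By \eqref{eq:b1}, $H(\overline X|W_{\mathcal E})\ge H(W_{\mathcal D_2}|Y_2,W_{\mathcal E})\ge mR-\delta$. Also, for each $r$,
\[
H(X_r|\Omega,W_{e_1})\le R-H(W_{e_1}|\Omega)\le\delta/N+\eta.
\]
Therefore
\[
I(\Omega;W_{\mathcal D}|W_{\mathcal E})\ge I(\overline X;W_{\mathcal D}|W_{\mathcal E})-H(\overline X|\Omega,W_{\mathcal E})\ge mR-2\delta-H(\overline X|W_{\mathcal C})-m\eta .
\]
Combine this with \eqref{eq:b3} and \eqref{eq:b4}, and let $w\to\infty$ with $R\to1/K$. Since $K(K+3)/2+3\le2K^2$, we obtain
\[
\frac mK\le\frac{2Km^2T}{\epsilon N}+2\epsilon Km+2K^2\delta .
\]
Take $\epsilon=1/(8K^2)$ and $m=\lfloor N/(64K^4T)\rfloor$. If $m\ge1$, each of the first two terms on the right is at most $m/(4K)$. Thus $\delta\ge m/(4K^3)$, which also holds if $m=0$. This is \eqref{eq:genB}.

\section{Extension to Secretly Rearranged Placement}\label{sec:ext}
We prove Theorem~\ref{th:weak}. Secret permutations, encrypted decoding instructions and random changes of basis have been used for dedicated caches in \cite{WG,LLKL,XCCX}. A secret ordering of the files hides their names, but not which users request the same file. We hide that pattern with dummy files.

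Since the base scheme is linear, its broadcast $X'$ satisfies
\[
\mathbf E_kW'_k=\mathbf D_kX'+\sum_{j\in[K]}\mathbf C_{k,j}\mathbf F_kW'_j
\]
for some matrices $\mathbf D_k$ and $\mathbf C_{k,j}$. Taking $W'_k\in\ker\mathbf F_k$ and all other inputs zero shows that $\mathbf D_k$ has full row rank. For $\mathcal B\subseteq[K]$ put $\mathbf C_{k,\mathcal B}=\sum_{j\in\mathcal B}\mathbf C_{k,j}$. Below, $\mathcal B$ is always nonempty. Every matrix acts identically on the parallel copies of the base scheme, so it has a description of bounded length.

\subsubsection{Placement Phase}
The server draws independent uniform invertible matrices $\mathbf M_n$ and puts $\widetilde W_n=\mathbf M_nW_n$. It also draws a uniform dummy file $F_{\mathcal B}$ for each $\mathcal B$. These $N+2^K-1$ strings are listed in a secret uniform order, and the base placement is applied to the list.

For each partition $\tau$ of $[K]$, the server draws a uniform pad $S_\tau$ of $RB$ bits and entrusts to $U_k$ the key
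\[
S_{k,\tau}=\mathbf D_kS_\tau+\sum_{\mathcal B\not\ni k,\ \mathcal B\notin\tau}\mathbf C_{k,\mathcal B}\mathbf F_kF_{\mathcal B}.
\]
The keys are stored in an independent secret uniform order of the partitions. Each user is also entrusted with a one-time pad of bounded length. There are at most $K^K$ partitions, so $M\le M'+2^K+\omega K^K$.

\subsubsection{Delivery Phase}
Let $\tau$ be the partition of the users by their requests, and let $\mathcal B_k$ be the class of $k$. For $\mathcal B\in\tau$, let $A_{\mathcal B}=\widetilde W_n$, where $n$ is the request of that class. For $\mathcal B\notin\tau$, let $A_{\mathcal B}=F_{\mathcal B}$.

The server sends $X''=X'+S_\tau$, where $X'$ encodes $(\widetilde W_{d_1},\ldots,\widetilde W_{d_K})$. Under the short pad of $U_k$ it also sends a header containing
\begin{itemize}
\item the position of $S_{k,\tau}$;
\item the list positions of $\widetilde W_{d_k}$ and of $A_{\mathcal B}$ for each $\mathcal B\not\ni k$;
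\item the invertible matrix $\mathbf M'_k=\left[\begin{smallmatrix}\mathbf F_k\\ \mathbf E_k+\mathbf C_{k,\mathcal B_k}\mathbf F_k\end{smallmatrix}\right]\mathbf M_{d_k}$.
\end{itemize}
The user reads $\mathbf F_k\widetilde W_{d_k}$ and computes
\begin{equation}\label{eq:dec}
\mathbf D_kX''+S_{k,\tau}+\sum_{\mathcal B\not\ni k}\mathbf C_{k,\mathcal B}\mathbf F_kA_{\mathcal B}=(\mathbf E_k+\mathbf C_{k,\mathcal B_k}\mathbf F_k)\widetilde W_{d_k}.
\end{equation}
It then knows $\mathbf M'_kW_{d_k}$ and hence $W_{d_k}$. It has read at most $2^{K-1}\gamma+\omega(1-\gamma)+o(1)$ files. Privacy is proved in Appendix~\ref{app:priv}.

\section{Conclusion}
The constant key memory of \cite{LWCC} requires an access load linear in $N$, as does any other way of appending a bounded amount of keys to an uncoded placement while keeping a multicast gain. Under strong privacy, coded placement does not change the $N/T$ law at the loads of Corollary~\ref{cor:gen}. With a sufficiently large constant access load, the two notions of privacy differ there by $\Theta(N)$ files of memory. Our bounds do not match in their dependence on $K$. Tight bounds for arbitrary placement at other loads, and a version of Theorem~\ref{th:gen} for single-bit reads, remain open.

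\appendices
\section{Proof of the Privacy for the Proposed Schemes}\label{app:priv}
Fix $k$ and $\mathbf d$. In both schemes, $U_k$ misses a share of every string entrusted to another user. The shares of those strings that it does see are therefore uniform and independent of the library and of the rest of its view. We omit them.

{\it Scheme of Section~\ref{sec:ach}.}
For $j\ne k$, the pair $(c_j,\mathcal A_j)$ is computed from $\lambda_j$, $d_j$ and a fresh coin. These pairs are independent of one another, and jointly independent of $W$, $(c_k,\mathcal A_k)$ and the shares entrusted to $U_k$. By the Key Point, their law does not depend on $\mathbf d$. So the joint law of all these variables depends only on $d_k$. The triple $(X_{\mathbf d},Y_k,W)$ is a fixed function of them, which proves strong privacy.

{\it Scheme of Section~\ref{sec:ext}.}
The encrypted headers of the other users are independent uniform strings. The header of $U_k$ consists of three independent items: a uniform key position, a uniform tuple of $2^{K-1}$ distinct list positions, and a uniform invertible matrix. Its law does not depend on $\mathbf d$.

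Now condition on the two secret orders and on all $\mathbf M_n$, which fixes the header. The entries of the list are independent and uniform. We reveal the remaining view in four steps.
\begin{itemize}
\item The images of the entries under $\mathbf F_k$ are uniform, since $\mathbf F_k$ has full row rank.
\item $X''$ is uniform and independent of the list, because of $S_\tau$.
\item Given these, \eqref{eq:dec} shows that $S_{k,\tau}$ is a fixed shift of $\mathbf E_k\widetilde W_{d_k}$, which is still uniform.
\item Each key $S_{k,\tau'}$ with $\tau'\ne\tau$ is masked by the independent uniform string $\mathbf D_kS_{\tau'}$.
\end{itemize}
These items are thus jointly uniform and independent of the header. The user's own shares and encrypted header are formed from them and the header with fresh randomness. Hence the law of $(X_{\mathbf d},Y_k)$ does not depend on $\mathbf d$.

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}
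Split each file into $K$ parts, each of $L$ symbols over a large field of characteristic two. For every file, $C_i$ stores the same $K-1$ linear combinations of the symbols in parts $i+1,\ldots,i+K-L$. Treat the coefficients as distinct indeterminates. User $U_k$ then sees a square system of $L(K-1)$ equations in the parts other than $k$.

Any $j\in[L]$ of its cache-nodes involve at least $K-L+j-1$ parts, and
\[
L(K-L+j-1)-j(K-1)=(L-j)(K-L-1)\ge0 .
\]
By Hall's theorem, the determinant of the system is a nonzero polynomial. Over a large enough field, some choice of coefficients makes all $K$ determinants nonzero. Then $U_k$ obtains all parts of any file except the $k$-th. The server sends the sum over $k$ of the $k$-th part of $W'_k$, which has load $1/K$.

\end{document}
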